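# Least Favorable Copulas for Multi-Treatment Causal Inference with Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent variable model for several simultaneous treatments does not identify their causal effects, but it can bound them. Zheng, D'Amour and Franks (2021) derived such bounds under a Gaussian copula for the outcome and the confounders, and suggested from simulations that the bounds survive when the copula is misspecified. We determine when this is true. In the linear factor model with a homoskedastic Gaussian outcome, their interval is the exact identified set for the average effect and every quantile effect, over *all* copulas that do not vary with the intervention. For no other smooth outcome model do Gaussian copulas cover all quantile effects. We then drop every Gaussian assumption. For arbitrary outcomes and latent variable models, we give the sharp identified set of each quantile effect under any limit on how much the copula varies. We also obtain bounds on average effects, explicit constants for logistic and Poisson factor models, and robustness values for arbitrary outcomes.

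## 1 Introduction

When a study has many treatments, their dependence may carry information about unmeasured confounders (Wang and Blei, 2019). This information falls short of identification, even if the distribution of the confounders given the treatments is known (D'Amour, 2019). Point identification needs more, such as null treatments or auxiliary variables (Miao et al., 2023), or a categorical confounder with a parametric outcome model (Saha et al., 2026).

Zheng, D'Amour and Franks (2021), henceforth ZDF, showed that the effects can still be bounded. Their Theorem 1 bounds the bias of the average effect in a linear Gaussian model. Their Theorem 2 gives an interval for the median effect when the confounders are symmetric, conditionally Gaussian, and tied to the outcome by a Gaussian copula. The extension by Kang et al. (2023) keeps the outcome linear in the confounders.

The data say nothing about the copula, so it matters whether these bounds depend on it. ZDF tried several other copulas in simulation, found no violation, and considered it likely that the Gaussian bounds cover the truth more generally (their Section 6.1). They left non-Gaussian factor models and discrete confounders for future work.

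We address these questions with a sensitivity model in which the copula is arbitrary but is shared, exactly or approximately, across interventions. The outcome may depend on the confounders nonlinearly, non-monotonically and through noise of any form. For homoskedastic Gaussian outcomes, this infinite-dimensional model gives exactly ZDF's interval. For other outcomes the Gaussian bounds can fail by an unbounded factor, and we supply the bounds that replace them.

Section 2 sets out the model and related work. Section 3 treats the linear factor model, and Section 4 treats general latent variable models. Section 5 covers calibration and robustness, and Section 6 revisits ZDF's simulation design. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Setup

Let $T$ be a $k$-vector of treatments, $Y$ a scalar outcome, and $U$ an unobserved confounder with values in a standard Borel space. Observed covariates are suppressed. Write $P$ for the law of $U$, $P_t$ for its law given $T=t$, and $Ph=\int h\,dP$. The observed law of $Y$ given $T=t$ has CDF $F_t$, quantile function $Q_t$ and mean $\nu_t$. For a contrast $(t_1,t_2)$ we shorten the subscript $t_i$ to $i$. The standard normal CDF and density are $\Phi$ and $\phi$.

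The outcome under $do(t)$ is $Y(t)$, with quantile function $Q_t^{do}$. Our estimands are

$$\mathrm{QTE}^q=Q_1^{do}(q)-Q_2^{do}(q),\qquad \mathrm{PATE}=\int_0^1\mathrm{QTE}^q\,dq .$$

Statements about the PATE apply when this integral converges absolutely. It equals $EY(t_1)-EY(t_2)$ when both means exist. The bias of the naive estimate is $\nu_1-\nu_2-\mathrm{PATE}$. Like ZDF, we assume the following throughout.

**Assumption 1 (Latent unconfoundedness).** $Y=Y(T)$, and $Y(t)$ is independent of $T$ given $U$.

**Assumption 2 (Positivity).** The density $L_t=dP_t/dP$ exists and is positive.

**Assumption 3 (Latent model identification).** $P$ and the $P_t$ are known up to a relabeling of $U$.

The *identified set* of an estimand is the set of its values over all models that satisfy the stated restrictions and reproduce every $F_t$.

### 2.2 Sensitivity Analysis and Partial Identification

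Under Assumption 3 the laws of $(T,U)$ and $(T,Y)$ are known, but their joint law is not. This is a data combination problem (Cross and Manski, 2002). Fan, Sherman and Shum (2014) solved it by rearrangement when nothing links the treatment arms. Their bounds need no copula, but they do not shrink to a point as $t_1\to t_2$. D'Haultfœuille et al. (2022) give sharp sets for partially linear outcome models.

The nonparametric omitted variable bound of Chernozhukov et al. (2022), applied within the arm $T=t$, involves the divergence $\chi^2(P\|P_t)$. In the Gaussian factor model this is infinite once the treatments explain half the variance of some linear combination of the confounders.

### 2.3 Copula Parameterization

We can always write $Y(t)=Q_t^{do}(V_t)$, where the rank $V_t$ is uniform on $(0,1)$ and independent of $T$ given $U$. Define

$$K_t(u,v)=\Pr(V_t\le v\mid U=u),\qquad G_t(v)=P_tK_t(\cdot,v).$$

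We call any conditional CDF $K$ with $PK(\cdot,v)=v$ for all $v\in[0,1]$ a *copula*. This definition also makes sense for discrete $U$. If $Y(t)$ has atoms then $K_t$ is not unique, and our restrictions need hold for only one choice. The following is a quantile form of ZDF's factorization.

**Proposition 1.** *Each $G_t$ is a continuous, strictly increasing bijection of $[0,1]$, and*

$$Q_t^{do}(q)=Q_t(G_t(q)).\tag{1}$$

*Every measurable family of copulas $(K_t)$ is compatible with the observed data.*

Proof: See Appendix A.1.

**Assumption 4 (Copula invariance).** $K_t=K$ does not depend on $t$. We then write $V$ for a rank drawn from $K$.

This is rank similarity (Chernozhukov and Hansen, 2005) conditional on $U$. Related assumptions have been used for bounds in selection models (Marx, 2020) and in difference-in-differences designs (Ghanem et al., 2023). It holds whenever

$$Y=g\big(T,\,h(U,\epsilon)\big),$$

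where $\epsilon$ is independent noise of any dimension, $h$ is any scalar function, and $g$ is nondecreasing in its second argument. We relax it in Section 4.1.

## 3 Confounding Bias in the Linear Factor Model

In this section the treatments follow a Gaussian factor model. We establish two main facts.

- For a homoskedastic Gaussian outcome, no invariant copula produces more bias than the worst Gaussian copula.
- For every other smooth outcome model, some invariant copula takes a quantile effect outside the Gaussian range.

### 3.1 Sensitivity Bounds for Arbitrary Copulas

Let $U\sim N(0,I_m)$ and $T=BU+\epsilon_T$, where $B$ has rank $m$ and $\epsilon_T\sim N(0,\Lambda)$ is independent of $U$, with $\Lambda$ positive diagonal. Then $P_t=N(\mu_t,\Sigma)$, where

$$\mu_t=B^\top(BB^\top+\Lambda)^{-1}t,\qquad \Sigma=I-B^\top(BB^\top+\Lambda)^{-1}B,\qquad 0\prec\Sigma\prec I.$$

Put

$$d=\|\Sigma^{-1/2}(\mu_1-\mu_2)\|,\qquad \psi_t=Q_t\circ\Phi,\qquad z_t(q)=\Phi^{-1}(G_t(q)).$$

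By (1), $\mathrm{QTE}^q=\psi_1(z_1(q))-\psi_2(z_2(q))$. Let $t(s)=t_2+s(t_1-t_2)$ for $s\in[0,1]$.

ZDF's Gaussian copula $K_\gamma$, defined for $\gamma^\top\Sigma\gamma\le1$, takes $V$ to be the population rank of

$$Z=\gamma^\top U+\sqrt{1-\gamma^\top\Sigma\gamma}\;\epsilon,\qquad \epsilon\sim N(0,1).$$

Its partial R-squared is $\gamma^\top\Sigma\gamma$. For a general copula we measure strength by the multiple biserial correlation (Pearson, 1909),

$$r_t(v)=\frac{\|\Sigma^{-1/2}\mathrm{Cov}(U,1\{V\le v\}\mid T=t)\|}{\phi(z_t(v))}.$$

We show in Appendix A.2 that $r_t(v)\le1$ always, and that $r_t(v)^2=\gamma^\top\Sigma\gamma$ under $K_\gamma$. For $R\in[0,1]$, our sensitivity restriction is

$$r_{t(s)}(v)\le R\quad\text{for all } s\in[0,1],\ v\in(0,1).\tag{2}$$

It is vacuous at $R=1$, and it reduces to ZDF's restriction for Gaussian copulas.

**Theorem 1.** *Assume the linear factor model, Assumption 4 and (2).*

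*(i) For any outcome distribution, $|z_1(q)-z_2(q)|\le Rd$ for all $q$. Hence the PATE and every $\mathrm{QTE}^q$ lie between*

$$\inf_z\{\psi_1(z-Rd)-\psi_2(z)\}\quad\text{and}\quad \sup_z\{\psi_1(z+Rd)-\psi_2(z)\}.\tag{3}$$

*(ii) If $F_i=N(\nu_i,\sigma^2)$ for $i=1,2$, then both intervention means exist. The identified set of the PATE, and of each $\mathrm{QTE}^q$, is exactly*

$$[\,\nu_1-\nu_2-\sigma Rd,\ \ \nu_1-\nu_2+\sigma Rd\,].\tag{4}$$

*Gaussian copulas attain every point. When $R=1$ and $d>0$, no other copula attains an endpoint for the PATE.*

*(iii) Let $R=1$ and $d>0$, and let $F_1,F_2$ have finite means and continuous quantile functions. No bound on the PATE that depends only on $(d,F_1,F_2)$ improves either endpoint of (3).*

Proof: See Appendix A.2.

Interval (4) is the interval of ZDF's Theorem 1 and of the homoskedastic case of their Corollary 2.1. Their $m$-parameter family can therefore be replaced by all invariant copulas with no change in the constant, and the same interval serves for all quantiles.

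The proof treats $K(\cdot,q)$ as a randomized test between $P_1$ and $P_2$. At $R=1$ the testing inequality is the Gaussian Neyman–Pearson bound, which also underlies Gaussian differential privacy (Dong et al., 2022). We borrow its differential form from randomized smoothing (Salman et al., 2019).

### 3.2 When Gaussian Copula Bounds Fail

The Gaussian copula is meant to be combined with any observed outcome model. Its extremal property does not extend that far.

**Theorem 2.** *Assume the linear factor model, and let every $\psi_t$ have a continuous positive derivative. The following are equivalent.*

*(a) For all $t_1,t_2,q$, every value of $\mathrm{QTE}^q$ allowed by Assumption 4 lies in the range generated by the copulas $K_\gamma$.*

*(b) $Y$ given $T=t$ is Gaussian, with a variance that does not depend on $t$.*

Proof: See Appendix A.3.

Condition (b) involves only observed variables. An analyst can thus check from data whether the Gaussian form of an invariant copula is harmless.

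The failure also affects average effects, and it can be arbitrarily large. Take $F_i=N(\nu_i,\sigma_i^2)$ with $\sigma_1\ne\sigma_2$, so that both endpoints of (3) are infinite. The models built for Theorem 1(iii) have $\mu_2=0$. In each of them, ZDF's Corollary 2.1 bounds the bias under Gaussian copulas by $\sigma_1d$, even if $\gamma$ varies with $t$. Across the same models, invariant copulas produce unbounded bias.

### 3.3 Other Ways to Exclude Interactions

A constant $\gamma$ has two other natural generalizations. The first is additivity in the mean, for which the ordinary partial R-squared suffices. The argument is that of the Cramér–Rao inequality.

**Proposition 2.** *Replace Assumption 4 by $E[Y(t)\mid U]=g(t)+h(U)$, with $g$ arbitrary and $h$ integrable. Suppose that $\sigma_t^2=\mathrm{Var}(Y\mid T=t)$ is finite, and let $R_t^2$ be the R-squared of the linear regression of $Y$ on $U$ given $T=t$. Then*

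$$|\nu_1-\nu_2-\mathrm{PATE}|\le d\int_0^1\sigma_{t(s)}R_{t(s)}\,ds .$$

Proof: See Appendix A.4.

The second holds fixed the copula conditional on $T=t$, instead of the copula under $do(t)$.

**Proposition 3.** *Let $m=1$, $\Sigma=\kappa^2$ and $F_i=N(\nu_i,\sigma^2)$. Replace Assumption 4 by equality of the conditional copulas of $(Y,U)$ given $T=t_1$ and given $T=t_2$. If $|\mu_1|,|\mu_2|\le2\kappa\sqrt{1-\kappa^2}$, the identified set of the PATE is (4) with $R=1$. If $|\mu_2|$ exceeds this threshold, the set is strictly larger for all $\mu_1\neq\mu_2$ close enough to $\mu_2$.*

Proof: See Appendix A.4.

## 4 Sensitivity Analysis in General Latent Variable Models

We now allow any $P$, $P_t$ and $F_t$ that satisfy Assumptions 1–3. A *test* is a measurable function $\xi$ of $u$ with values in $[0,1]$.

### 4.1 Bounds on Quantile Effects

We weaken Assumption 4 to

$$\sup_v\,P|K_1(\cdot,v)-K_2(\cdot,v)|\le\eta.\tag{5}$$

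The quantity inside the supremum is the smallest fraction of the population that must cross the $v$th quantile when the treatment changes. Thus $\eta=0$ is invariance and $\eta=1$ is no restriction. Masten and Poirier (2020) relax rank invariance in a similar spirit.

Fix $q\in(0,1)$, and for $a,b\in\mathbb R$ define

$$H(a,b)=\inf_{c_1,c_2\in\mathbb R,\ \lambda\ge0}\Big\{(c_1+c_2)q+\lambda\eta+P\max\big(0,\ aL_1-c_1-\lambda,\ bL_2-c_2-\lambda,\ aL_1+bL_2-c_1-c_2\big)\Big\}.$$

Let $\mathcal C=\{(x,y):ax+by\le H(a,b)\text{ for all }a,b\}$.

**Theorem 3.** *$\mathcal C$ is a compact convex subset of $(0,1)^2$. Under (5), the identified set of $\mathrm{QTE}^q$ is*

$$\{Q_1(x)-Q_2(y):(x,y)\in\mathcal C\}.$$

*It is a compact interval if $Q_1$ and $Q_2$ are continuous.*

Proof: See Appendix A.5.

Compared with ZDF's Theorem 2, this needs no Gaussian copula, no Gaussian or continuous confounders and no symmetry, and it is sharp at every quantile. The planar set $\mathcal C$ does not involve the outcome, so it can be reused with any outcome model.

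At $\eta=1$, $\mathcal C$ is a rectangle and we recover the bounds of Fan, Sherman and Shum. In the linear factor model, the Neyman–Pearson lemma shows that its sides are attained only by indicators of ellipsoids $\{L_i>c\}$ and their complements. The endpoints in ZDF's Theorem 2 come from half-spaces. For strictly increasing $Q_i$ they therefore lie strictly inside the unrestricted interval, so some link between the arms is needed for Gaussian bounds to hold.

### 4.2 Bounds on Average Effects

Let $\beta^+(p)$ and $\beta^-(p)$ be the largest and smallest values of $P_1\xi$ over tests with $P_2\xi=p$. Put $\Delta^\pm(p)=Q_1(\beta^\pm(p))-Q_2(p)$. Let $D^\pm$ be the quantile function of $\Delta^\pm(S)$ for uniform $S$, and let $w$ be the quantile function of $1/L_2(U)$ under $P_2$.

For $N\ge2$, let $\mathcal C_N\subset\mathbb R^{2(N-1)}$ be the compact convex set with support function

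$$H_N(a,b)=\inf_{c\in\mathbb R^{N-1}}\Big\{\sum_{j=1}^{N-1}\frac{jc_j}{N}+P\max_{1\le l\le N}\sum_{j=l}^{N-1}(a_jL_1+b_jL_2-c_j)\Big\}.$$

**Theorem 4.** *Suppose that Assumption 4 holds.*

*(i) Whenever the integrals converge absolutely,*

$$\int_0^1D^-(p)\,w(1-p)\,dp\ \le\ \mathrm{PATE}\ \le\ \int_0^1D^+(p)\,w(p)\,dp .$$

*Both bounds are attained if $P_1=P_2$, and also in the setting of Theorem 1(ii) with $R=1$.*

*(ii) If $Y\in[0,1]$, the supremum of the identified set of the PATE is within $1/N$ of*

$$\sup_{(x,y)\in\mathcal C_N}\ \frac1N\sum_{j=1}^{N-1}\{Q_1(x_j)-Q_2(y_j)\}.$$

*The same holds for the infima.*

Proof: See Appendix A.6.

ZDF observe that with a non-Gaussian outcome the PATE can be biased even when $P_1=P_2$. Part (i) gives the exact limits of that bias.

### 4.3 Non-Gaussian Factor Models

Write $\delta=t_1-t_2$.

**Proposition 4.** *Under Assumption 4, the conclusions of Theorem 1(i) hold in the following models.*

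*(i) Let $U\sim N(0,I_m)$. Given $U$, let the $T_j$ be independent and Bernoulli with logit link, or Poisson with log link, with linear predictors $a_j+(BU)_j$. Then $Rd$ is replaced by $\|B^\top\delta\|$. In the Bernoulli case no smaller constant bounds $|z_1(q)-z_2(q)|$ for all copulas and all $q$.*

*(ii) Let $T=b(U)+\epsilon_T$, with $\epsilon_T\sim N(0,\Lambda)$ independent of $U$, and with $b$ and the law of $U$ arbitrary. Let $f$ be the density of $T$. Suppose that $R$ bounds the absolute biserial correlation of $\delta^\top\Lambda^{-1}b(U)$ with $1\{V\le v\}$ given $T=t(s)$, for all $s$ and $v$. Then $d$ is replaced by*

$$\int_0^1\sqrt{\delta^\top\{\Lambda^{-1}+\nabla^2\log f(t(s))\}\delta}\;ds .$$

Proof: See Appendix A.7.

Part (i) rests on a testing inequality of Gopi, Lee and Liu (2022). It may be conservative at a fixed $q$, where Theorem 3 is exact. Part (ii) requires only $\Lambda$ and the observed treatment density, but $R$ need no longer be at most one.

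## 5 Calibration and Robustness

For a continuous outcome, $r_t(v)$ is a biserial correlation between the confounders and the dichotomized outcome. The same statistic can be computed for observed covariates, which gives a benchmark for $R$.

The ordinary partial R-squared cannot replace it for quantile effects. To see this, take the setting of Theorem 1(ii) with $m=1$ and $\mu_1=-\mu_2\neq0$. Let $V$ be uniform on $(0,\frac12)$ if $U\le0$ and uniform on $(\frac12,1)$ otherwise. The median effect then has absolute bias $\sigma d$. Yet $U$ explains only the fraction $\phi(z)^2/\{\Phi(z)\Phi(-z)\}\le2/\pi$ of $\mathrm{Var}(Y\mid T=t)$, where $z=z_t(\frac12)$.

For conclusions about stochastic dominance, the Gaussian copula is least favorable whatever the outcome distribution.

**Corollary 1.1.** *In the linear factor model, $Y(t_1)$ stochastically dominates $Y(t_2)$ under every invariant copula satisfying (2) if and only if*

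$$\Phi\big(\Phi^{-1}(F_1(y))+Rd\big)\le F_2(y)\quad\text{for all }y.$$

Proof: See Appendix A.2.

For homoskedastic Gaussian outcomes, this shows that ZDF's robustness value holds for all invariant copulas. For a binary outcome with observed risks $p_1>p_2$ and $d>0$, it gives the robustness value of the risk ratio in closed form:

$$\mathrm{RV}=\min\Big\{1,\ \big(\Phi^{-1}(p_1)-\Phi^{-1}(p_2)\big)^2/d^2\Big\}.$$

## 6 Numerical Example

ZDF's first simulation has $B=(2,0.5,-0.4,0.2)^\top$, $\Lambda=I$ and a homoskedastic Gaussian outcome. Hence $\Sigma=1/5.45$, and $d=|B_j|/\sqrt{5.45}$ for the contrast between the unit vector $e_j$ and $0$. The table gives the worst-case absolute bias of the median effect, in units of $\sigma$. Its last row uses the tests $1\{|U|\le\Phi^{-1}(3/4)\}$ and $1\{|U|>\Phi^{-1}(3/4)\}$ in the two arms.

| Copulas allowed | $e_1$ | $e_2$ | $e_3$ | $e_4$ |
|---|---|---|---|---|
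| Gaussian | 0.857 | 0.214 | 0.171 | 0.086 |
| All invariant | 0.857 | 0.214 | 0.171 | 0.086 |
| Unrestricted | > 1.8 | > 2.3 | > 2.3 | > 2.3 |

For $e_4$, invariance alone shortens the unrestricted interval more than 25-fold, and the Gaussian form adds nothing further. The $\chi^2$ bound of Section 2.2 is infinite here.

Also $|\mu_{e_j}|<0.37$, while the threshold in Proposition 3 exceeds $0.77$. In this design, therefore, no copula held fixed in either sense can move these PATEs outside the Gaussian bounds.

## 7 Discussion

ZDF's working model combines two restrictions: the copula is Gaussian, and it does not change with the treatment. For homoskedastic Gaussian outcomes, the second restriction alone yields their bounds. For other outcomes the first is substantive, and Theorems 3 and 4 show how to do without it.

Some limitations remain. Copula invariance is untestable, so conclusions should be reported over a range of $\eta$. For a fixed latent model and a general outcome, we have no closed form for the sharp PATE interval: Theorem 4(i) can be conservative, and the program in Theorem 4(ii) need not be convex. Finally, all results concern population quantities, and we have not treated estimation error.

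## Appendix A: Theory

### A.1 Proof of Proposition 1 and Two Lemmas

Since $P_t$ and $P$ have the same null sets, the law of $V_t$ given $T=t$ has the same null sets as the uniform law. Its CDF $G_t$ is therefore continuous and strictly increasing on $[0,1]$.

Let $F_t^{do}$ be the CDF of $Y(t)$. We have $Y(t)\le y$ if and only if $V_t\le F_t^{do}(y)$, so $F_t=G_t\circ F_t^{do}$. Hence

$$Q_t^{do}(q)\le y\iff q\le F_t^{do}(y)\iff G_t(q)\le F_t(y)\iff Q_t(G_t(q))\le y,$$

which is (1).

Conversely, given $K_t$, draw $V_t$ from $K_t(U,\cdot)$ using independent noise, and set $Y(t)=Q_t(G_t(V_t))$. Given $T=t$, the variable $G_t(V_t)$ is uniform, so $Y$ has CDF $F_t$. ∎

We will use the following consequence. Suppose that $V$ is the population rank of a continuously distributed $W$ that is independent of $T$ given $U$. Then $G_t(V)=F_{W\mid t}(W)$ almost surely.

**Lemma 1.** *Each test $\xi$ with $P\xi=q$ equals $K^\xi(\cdot,q)$ for a copula $K^\xi$, and these copulas satisfy $|K^{\xi_1}-K^{\xi_2}|\le|\xi_1-\xi_2|$.*

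*Proof.* Let $K^\xi(u,\cdot)$ interpolate linearly the values $0,\xi(u),1$ at $v=0,q,1$. Both claims follow by linearity. ∎

**Lemma 2.** *Let $\ell=\log(dP_1/dP_2)$, and let $P^s$ be the probability measure proportional to $e^{s\ell}P_2$. If $h\in L^1(P_1)\cap L^1(P_2)$, then $P^sh$ is continuous in $s\in[0,1]$. On $(0,1)$ it has the continuous derivative $\mathrm{Cov}_{P^s}(h,\ell)$.*

*Proof.* On $[0,1]$ we have $e^{s\ell}\le1+e^\ell$. On a compact subinterval of $(0,1)$ we also have $|\ell|e^{s\ell}\le C(1+e^\ell)$. Apply dominated convergence to the numerator and denominator of $P_2(he^{s\ell})/P_2(e^{s\ell})$. ∎

Under Assumption 4, fix $q$ and put $\zeta(s)=\Phi^{-1}(P^sK(\cdot,q))$. Lemma 2 gives

$$\zeta(0)=z_2(q),\qquad \zeta(1)=z_1(q),\qquad \zeta'(s)=\frac{\mathrm{Cov}_{P^s}(K(\cdot,q),\ell)}{\phi(\zeta(s))}.\tag{6}$$

### A.2 Proof of Theorem 1 and Corollary 1.1

**The biserial correlation.** For a unit vector $e$, the variable $X=e^\top\Sigma^{-1/2}(U-\mu_t)$ is standard normal under $P_t$. Let $\xi$ be a test with $P_t\xi=\Phi(z)$. Integrating $(X+z)(1\{X>-z\}-\xi)\ge0$ gives

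$$P_t(X\xi)\le\phi(z),\quad\text{with equality only if }\xi=1\{X>-z\}\text{ a.s.}\tag{7}$$

Maximizing over $e$ shows that $r_t(v)\le1$.

Under $K_\gamma$, the variable $Z$ is $N(\gamma^\top\mu_t,1)$ given $T=t$, and $\mathrm{Cov}(U,1\{Z\le c\}\mid T=t)=-\Sigma\gamma\,\phi(c-\gamma^\top\mu_t)$. Therefore

$$z_t(q)=\Phi^{-1}(q)\sqrt{1+\gamma^\top(I-\Sigma)\gamma}-\gamma^\top\mu_t,\qquad r_t(q)^2=\gamma^\top\Sigma\gamma.\tag{8}$$

**Part (i).** Here $\ell(u)=(\mu_1-\mu_2)^\top\Sigma^{-1}u+\text{const}$ and $P^s=P_{t(s)}$. By (6) and the Cauchy–Schwarz inequality,

$$|\zeta'(s)|\le d\,r_{t(s)}(q)\le Rd .$$

Thus $|z_1(q)-z_2(q)|\le Rd$. Since $\psi_1$ is nondecreasing, (3) holds for each $\mathrm{QTE}^q$. Integrating over $q$ gives it for the PATE.

**Part (ii).** Now $\psi_i(z)=\nu_i+\sigma z$, so (3) becomes (4). Given $T=t_i$, the variable $z_i(V)$ is standard normal. The entropy inequality $E_Ag\le\mathrm{KL}(A\|A')+\log E_{A'}e^g$, applied to the two laws of $(U,V)$, gives

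$$E|z_i(V)|\le\mathrm{KL}(P\|P_i)+\log E\big[e^{|z_i(V)|}\mid T=t_i\big]<\infty.\tag{9}$$

So both intervention means exist.

If $d=0$, (4) is a single point. Otherwise take $\gamma=-\rho\,\Sigma^{-1}(\mu_1-\mu_2)/d$ with $|\rho|\le R$. By (8), this copula satisfies (2) and has $z_1(q)-z_2(q)=\rho d$ for all $q$. Every point of (4) is thus attained.

Let $R=1$ and $d>0$, and suppose that the PATE equals the upper endpoint. Then $z_1(q)-z_2(q)=d$ for almost every $q$, and by continuity for every $q$. Since $\zeta'\le d$ and $\zeta'$ is continuous, $\zeta'\equiv d$. The equality case of (7) gives $K(\cdot,q)=1\{\ell>c_q\}$ almost surely, where $c_q$ is fixed by $PK(\cdot,q)=q$. Applying this to all rational $q$ shows that $V$ is the rank of $-\ell(U)$. This is the Gaussian copula with $\rho=1$. The lower endpoint is symmetric.

**Part (iii).** Take $m=1$, $\Lambda=I_3$ and $B=b(1,1,1)^\top$, so that $\kappa^2=\Sigma=1/(1+3b^2)$ can be arbitrarily small. Choose $t_2=0$ and $t_1$ with $\mu_1=-d\kappa$. Then $X=U/\kappa$ is $N(-d,1)$ under $P_1$, $N(0,1)$ under $P_2$, and $N(0,\kappa^{-2})$ under $P$.

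Fix $z\in\mathbb R$ and $M>|z|+1$. Let $W=X$ if $|X|\le M$. Otherwise let $W$ be an independent uniform draw from $[z,z+1/M]$. Let $V$ be the rank of $W$. Then $Y(t_i)=Q_i(J_i(W))$, where $J_i=F_{W\mid t_i}$ does not depend on $\kappa$.

On $\{|X|\le M\}$ we have $dP/dP_i\le C_{M,d}\,\kappa$. Hence

$$E\big[|Y(t_i)|\,1\{|X|\le M\}\big]\le C_{M,d}\,\kappa\int|y|\,dF_i .$$

As $\kappa\to0$ this vanishes and $P(|X|>M)\to1$, so

$$\mathrm{PATE}\to M\int_z^{z+1/M}\{Q_1(J_1(x))-Q_2(J_2(x))\}\,dx .$$

As $M\to\infty$, $J_1\to\Phi(\cdot+d)$ and $J_2\to\Phi$ uniformly, because $W=X$ outside an event of conditional probability $P_i(|X|>M)$. By continuity of $Q_i$, the last display tends to $\psi_1(z+d)-\psi_2(z)$. Using $-X$ in place of $X$ gives $\psi_1(z-d)-\psi_2(z)$. Since $z$ was arbitrary, both endpoints of (3) are approached.

**Corollary 1.1.** By part (i), dominance holds if $\psi_1(z-Rd)\ge\psi_2(z)$ for all $z$. This condition is also necessary: under the Gaussian copula with $\rho=-R$ (or $\gamma=0$ if $d=0$), we have $z_1=z_2-Rd$, and $z_2(q)$ ranges over $\mathbb R$. Finally, $p\mapsto\psi_1(\Phi^{-1}(p)-Rd)$ is the quantile function of the CDF $\Phi(\Phi^{-1}(F_1)+Rd)$. The condition is therefore the one stated. ∎

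### A.3 Proof of Theorem 2

Theorem 1(ii) shows that (b) implies (a). Assume (a), and fix $q$ and a contrast with $d>0$.

By (8), $\mathrm{QTE}^q$ is continuous in $\gamma$. It therefore has a maximizer $\gamma^*$ on the ellipsoid $\gamma^\top\Sigma\gamma\le1$. The test $\xi^*=K_{\gamma^*}(\cdot,q)$ either lies strictly between 0 and 1 everywhere, or is the indicator of a half-space.

By (a) and Lemma 1, $\xi^*$ maximizes $Q_1(P_1\xi)-Q_2(P_2\xi)$ over the convex set of all tests with $P\xi=q$. Differentiating along segments from $\xi^*$ shows that it also maximizes $P(g\xi)$ over this set, where

$$g=aL_1-bL_2,\qquad a=Q_1'(P_1\xi^*)>0,\qquad b=Q_2'(P_2\xi^*)>0 .$$

Choose $c$ and a test $\xi^\circ$ with $P\xi^\circ=q$ that equals 1 on $\{g>c\}$ and 0 on $\{g<c\}$. The function $(g-c)(\xi^\circ-\xi^*)$ is nonnegative and has nonpositive integral. So $\xi^*=\xi^\circ$ almost everywhere outside $\{g=c\}$.

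Since $\Sigma\prec I$, we have $g(u)\to0$ as $\|u\|\to\infty$. If $c\ne0$, then outside some ball $\xi^*$ is almost everywhere 0 or almost everywhere 1. Neither form of $\xi^*$ allows this. Hence $c=0$ and $\xi^*=1\{aL_1>bL_2\}$ almost everywhere.

Let $X=(\mu_1-\mu_2)^\top\Sigma^{-1}U/d$. Under $P_i$ it is $N(x_i,1)$, with $x_1-x_2=d$, and $L_1/L_2=\phi(X-x_1)/\phi(X-x_2)$. Thus $\xi^*=1\{X>x^*\}$, where

$$a\,\phi(x^*-x_1)=b\,\phi(x^*-x_2).$$

Since $P_i\xi^*=\Phi(x_i-x^*)$, this says that $\psi_1'(x_1-x^*)=\psi_2'(x_2-x^*)$. As $q=P(X>x^*)$ ranges over $(0,1)$, $x^*$ ranges over $\mathbb R$. Therefore

$$\psi_1'(z+d)=\psi_2'(z)\quad\text{for all }z.\tag{10}$$

Exchanging $t_1$ and $t_2$ gives $\psi_2'(z+d)=\psi_1'(z)$, so $\psi_1'$ has period $2d$. With $t_1$ fixed, $d$ takes every positive value as $t_2$ varies. Hence each $\psi_t'$ is constant, which means that each $F_t$ is Gaussian. By (10), two treatments with $d>0$ have the same variance. Any two treatments are both at positive distance $d$ from some third treatment, so all the variances agree. ∎

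### A.4 Proofs of Propositions 2 and 3

**Proposition 2.** The bias is $P_1h-P_2h$. By Lemma 2,

$$\frac{d}{ds}P^sh=(\mu_1-\mu_2)^\top\Sigma^{-1}\mathrm{Cov}(U,Y\mid T=t(s)).$$

By Cauchy–Schwarz, its absolute value is at most $d\,\sigma_{t(s)}R_{t(s)}$. Integrate over $s$. ∎

**Proposition 3.** Given $T=t_i$, the variables $X=(U-\mu_i)/\kappa$ and $Z=(Y-\nu_i)/\sigma$ are standard normal. Their joint law is the same for $i=1,2$ and is otherwise arbitrary. Under $do(t_i)$, the law of $Z$ given $X$ is unchanged, while $X$ has density $\kappa\phi(\kappa x+\mu_i)$. The means exist as in (9), and

$$\mathrm{PATE}=\nu_1-\nu_2+\sigma E[Z\,\omega(X)],\qquad \omega(x)=\kappa\,\frac{\phi(\kappa x+\mu_1)-\phi(\kappa x+\mu_2)}{\phi(x)} .$$

Here the expectation is under the common conditional law. Writing $u=\kappa x+\mu$ and differentiating gives

$$\omega'(x)=-\int_{\mu_2}^{\mu_1}\{(1-\kappa^2)u^2-\mu u+\kappa^2\}\,\frac{\phi(u)}{\phi(x)}\,d\mu .$$

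The quadratic is nonnegative for all $u$ exactly when $\mu^2\le4\kappa^2(1-\kappa^2)$.

Under the first hypothesis, $\omega$ is therefore monotone. By the rearrangement inequality (11) below, $E[Z\omega(X)]$ is extremal at $Z=\pm X$, where its absolute value is $d$. Gaussian copulas give the intermediate values.

Under the second hypothesis, $\omega'$ takes both signs once $\mu_1$ is close to $\mu_2$. For each of $Z=X$ and $Z=-X$, there are then two short intervals of equal probability on which $Z$ and $\omega(X)$ are oppositely ordered. Exchanging the values of $Z$ between them strictly increases $E[Z\omega(X)]$. The supremum therefore exceeds $d$. ∎

### A.5 Proof of Theorem 3

Let $\mathcal C'$ be the set of points $(P_1\xi_1,P_2\xi_2)$ over pairs of tests with $P\xi_1=P\xi_2=q$ and $P|\xi_1-\xi_2|\le\eta$. Any model satisfying (5) gives such a pair, namely $\xi_i=K_i(\cdot,q)$. Conversely, any such pair arises from a model satisfying (5): use $K^{\xi_1}$ at $t_1$ and $K^{\xi_2}$ elsewhere, and apply Lemma 1 and Proposition 1. By (1), the identified set is the image of $\mathcal C'$ under $(x,y)\mapsto Q_1(x)-Q_2(y)$.

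The set of all pairs of tests is convex and weak-* compact in $L^\infty(P)^2$. The maps $P\xi_i$ and $P_i\xi_i$ are linear and weak-* continuous. The map $P|\xi_1-\xi_2|$ is a supremum of such maps, so it is convex and lower semicontinuous. Hence $\mathcal C'$ is convex and compact. It contains $(q,q)$, and it lies in $(0,1)^2$ by positivity.

The support function of $\mathcal C'$ at $(a,b)$ is

$$\sup_{\xi_1,\xi_2}\ \inf_{c_1,c_2,\ \lambda\ge0}\Big\{(c_1+c_2)q+\lambda\eta+P\big[(aL_1-c_1)\xi_1+(bL_2-c_2)\xi_2-\lambda|\xi_1-\xi_2|\big]\Big\},$$

with the supremum taken over all pairs of tests. The expression is concave and upper semicontinuous on this compact convex set, and affine in the multipliers. Under these conditions, Sion's (1958) minimax theorem lets us exchange the supremum and the infimum.

For each $u$, the integrand is affine on each of the two triangles into which the diagonal divides $[0,1]^2$. Its maximum is thus at one of the four corners, and a maximizing corner can be chosen measurably. The four corner values are those in the definition of $H$. So $\mathcal C'$ has support function $H$, and $\mathcal C'=\mathcal C$.

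For continuous $Q_i$, the image of the compact connected set $\mathcal C$ is a compact interval. ∎

### A.6 Proof of Theorem 4

We use the rearrangement inequality (Cambanis et al., 1976). For variables $A,A'$ with quantile functions $Q_A,Q_{A'}$,

$$\int_0^1Q_A(p)\,Q_{A'}(1-p)\,dp\ \le\ E[AA']\ \le\ \int_0^1Q_A(p)\,Q_{A'}(p)\,dp\tag{11}$$

whenever the terms exist. The lower and upper bounds are attained by the countermonotone and comonotone couplings.

**Part (i).** Since $K(\cdot,q)$ is a test, $\beta^-(G_2(q))\le G_1(q)\le\beta^+(G_2(q))$. Put $S=G_2(V)$. By (1),

$$E\Delta^-(S)\le\mathrm{PATE}\le E\Delta^+(S),\qquad E\Delta^\pm(S)=E\big[\Delta^\pm(S)/L_2(U)\mid T=t_2\big].$$

Given $T=t_2$, $S$ is uniform, so (11) gives the bounds.

If $P_1=P_2$, then $G_1=G_2$ and $\Delta^\pm=Q_1-Q_2=:\Delta$, so $\mathrm{PATE}=E\Delta(S)$. Couple $U\sim P_2$ with a uniform $S$ so that $1/L_2(U)$ and $\Delta(S)$ are comonotone. To do so, first draw that pair, and then draw $U$ and $S$ from their conditional laws. Use the resulting law of $S$ given $U$ in the whole population, and let $V$ be the rank of $S$. Then $G_2(V)=S$, and the upper bound is attained. The countermonotone coupling attains the lower bound.

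In the setting of Theorem 1(ii), $\beta^\pm(p)=\Phi(\Phi^{-1}(p)\pm d)$. So $\Delta^\pm\equiv\nu_1-\nu_2\pm\sigma d$. Since $\int w=1$, the bounds equal the endpoints of (4).

**Part (ii).** The functions $\xi_j=K(\cdot,j/N)$ are tests with $\xi_1\le\dots\le\xi_{N-1}$ and $P\xi_j=j/N$. Any such sequence extends to a copula by linear interpolation in $v$.

The minimax argument of A.5 applies to these sequences. The pointwise maximization is now over the simplex $0\le\xi_1\le\dots\le\xi_{N-1}\le1$, whose vertices are $(1\{j\ge l\})_j$ for $l=1,\dots,N$. Hence the attainable vectors $(G_1(j/N),G_2(j/N))_j$ form exactly $\mathcal C_N$.

For a nondecreasing $g$ with values in $[0,1]$,

$$0\le\int_0^1g-\frac1N\sum_{j=1}^{N-1}g(j/N)\le\frac1N .$$

Apply this to $Q_1\circ G_1$ and $Q_2\circ G_2$, subtract, and optimize over $K$. ∎

### A.7 Proof of Proposition 4

**Part (i).** Theorem 4.1 of Gopi, Lee and Liu (2022) implies the following. Let $P_i$ have density proportional to $e^{-A_i}$ on $\mathbb R^m$, where each $A_i$ is 1-strongly convex and $A_1-A_2$ is $c$-Lipschitz. Then $|\Phi^{-1}(P_1(E))-\Phi^{-1}(P_2(E))|\le c$ for every set $E$ with $0<P_2(E)<1$.

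In our model $A_i(u)=\|u\|^2/2-\log f(t_i\mid u)$ is 1-strongly convex, and $A_2-A_1=\delta^\top Bu+\text{const}$. So we may take $c=\|B^\top\delta\|$. If $c=0$, then $P_1=P_2$. If $c>0$, the Neyman–Pearson tests are indicators of half-spaces, so the inequality extends to all tests. Applying it to $K(\cdot,q)$ gives $|z_1(q)-z_2(q)|\le c$.

For the Bernoulli case with $c>0$, let $V$ be the rank of $X=\delta^\top BU/c$. The function $-\log f(t_2\mid u)$ is convex and Lipschitz. Under $P_2$, $X$ therefore has density $e^{-x^2/2-\theta(x)}$ with $\theta$ Lipschitz. The function $\theta$ is also convex, because marginals of log-concave functions are log-concave (Prékopa, 1973). Thus $\theta(x)=\alpha x+o(x)$ as $x\to\infty$, for some $\alpha$, and

$$-\log P_2(X>x)=x^2/2+\alpha x+o(x).$$

Since $-\log\Phi(-z)=z^2/2+O(\log z)$, we get $\Phi^{-1}(P_2(X\le x))=x+\alpha+o(1)$. Under $P_1$ the density is multiplied by a constant times $e^{cx}$, so $\alpha$ becomes $\alpha-c$. Hence $z_2(q)-z_1(q)\to c$ as $q\to1$.

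**Part (ii).** The density of $P_t$ with respect to $P$ is

$$\exp\{t^\top\Lambda^{-1}b(u)-\tfrac12b(u)^\top\Lambda^{-1}b(u)-A(t)\},$$

where $A(t)=\log f(t)+\frac12t^\top\Lambda^{-1}t+\text{const}$. So $\ell=\delta^\top\Lambda^{-1}b(u)+\text{const}$ and $P^s=P_{t(s)}$. Differentiating $A$ twice, as in Tweedie's formula (Efron, 2011), gives

$$\mathrm{Var}_{P^s}(\ell)=\delta^\top\{\Lambda^{-1}+\nabla^2\log f(t(s))\}\delta .$$

By (6), $\zeta'(s)$ is the square root of this variance times the biserial correlation of $\ell(U)$ with $1\{V\le q\}$ given $T=t(s)$. Integrating over $s$ gives the bound. ∎
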